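# A nearly tight worst-case trade-off between cut coefficients and cut pool size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting plane algorithms are kept numerically manageable by using cuts with small integer coefficients and by deleting old cuts. We determine, up to a polylogarithmic factor, how far the two measures can be combined in the worst case. Suppose that at most $k$ cuts are stored at a time, with integer coefficients of absolute value at most $W$. For large $n$, there are 0–1 programs in $n$ variables whose infeasibility cannot be proved by any number of Chvátal–Gomory, strong Chvátal–Gomory or split cuts unless $k\log_2(2W)\ge n/(\ln n)^{60}$. Conversely, for $4\le k\le n$, Chvátal–Gomory cuts with $k\log_2(2W)=O(n)$ always suffice. The hard programs have exponentially many constraints. For the first two classes of cuts, a single knapsack equation with large coefficients is equally hard.

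*Keywords:* Integer programming; Cutting planes; Coefficient growth; Space complexity

## 1. Introduction

Pure cutting plane algorithms go back to Gomory [11], and so do two of their difficulties: the linear program grows, and the numbers in it grow. The usual answer to the first is to delete old cuts. An answer to the second is to use only cuts with small integer coefficients. This was one motivation for the *strong Chvátal–Gomory cuts* of Letchford and Lodi [14], who scale their multipliers and select their cuts so as to keep the numbers small.

This paper asks whether some strengthening procedure or selection rule could remove both difficulties at once. In the worst case it cannot. For a broad class of cuts, the number of stored cuts multiplied by the number of bits per coefficient must be almost linear in the number of variables. No limit is placed on the number of iterations or on the effort spent in finding a cut. The bound is tight up to a polylogarithmic factor for every pool size from 4 to $n$.

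Section 2 reviews earlier work and the tools that we need. Section 3 contains the lower bound, and Section 4 gives a procedure that nearly attains it.

We use the following terminology. Let $P\subseteq[0,1]^n$ be a rational polytope with no integer point. A *cut* is an inequality $ax\le b$ with $a$ and $b$ integral, and its *size* is $\max_j|a_j|$. An algorithm maintains a *pool* of cuts, initially empty. At each step it deletes a cut, or adds one derived from the current relaxation, which consists of $P$ and the pool. The constraints of $P$ are always available and are not counted.

- A *$(k,W)$-refutation* is a finite run that ends with an empty relaxation, never has more than $k$ cuts in the pool, and uses only cuts of size at most $W$.
- A new cut has *order $D$* if the 0–1 points that satisfy the pool and violate the cut can be covered by $D$ convex sets, each disjoint from $P$.

## 2. Known results

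### 2.1. Chvátal–Gomory cuts and their strengthenings

If an integral affine function exceeds $-1$ throughout the current relaxation, we may require it to be non-negative. This is a *Chvátal–Gomory* (CG) cut.

**Proposition 1** (Chvátal [4]). *Every rational polytope without integer points can be made empty by finitely many CG cuts.*

Write $f(r)=r-\lfloor r\rfloor$. The following is the case of the strong CG cut with the smallest coefficients.

**Proposition 2** (Letchford and Lodi [14]). *If $f(a_0)\ge\frac12$, every non-negative integer solution of $\sum_j a_jx_j\le a_0$ satisfies*
$$\sum_j2\lfloor a_j\rfloor x_j+\sum_{j:\,f(a_j)>f(a_0)}x_j\le2\lfloor a_0\rfloor .$$

Suppose that a cut holds at all 0–1 points of a half-space containing the current relaxation. Then it has order 1: take the points that satisfy the pool and lie outside the half-space. This covers CG cuts, strong CG cuts, and all cuts obtained by applying a non-decreasing superadditive function to one valid inequality [14, Section 2.2].

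Similarly, a cut derived from a disjunction with $D$ convex terms has order $D$. Split cuts, including Gomory mixed-integer cuts scaled to have integer coefficients, have order 2.

### 2.2. Limited pools

Cook [6] showed that cutting plane proofs can be carried out in polynomial workspace. Galesi et al. [10] introduced a *blackboard* model, in which original constraints are also counted while they are in use. Its inputs are sets of clauses, written as linear inequalities.

**Proposition 3** (Galesi et al. [10]). *Every unsatisfiable set of clauses has a cutting plane refutation with at most five inequalities on the blackboard. If the coefficients are bounded by a constant, no constant number of inequalities suffices.*

Their refutations use exponentially large coefficients, and they left open whether this is necessary. For polynomially bounded coefficients, the following trade-off is known.

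**Proposition 4** (de Rezende et al. [7]). *There are sets of clauses of total size $m$ for which every refutation with polynomially bounded coefficients, $T$ steps and $k$ inequalities on the blackboard has $k\log T\ge m/(\log m)^{O(1)}$.*

This places no restriction on $k$ when the number of steps is unlimited.

### 2.3. Tools from convex geometry

For a convex body $K$ containing the origin in its interior, let $\|x\|_K=\min\{t\ge0:x\in tK\}$. We need the following weak form of the mean norm estimate in isotropic position. See Bizeul [1] for the sharp form.

**Proposition 5** (Bizeul and Klartag [2]). *Let $K\subset\mathbb R^m$ be a convex body, not necessarily symmetric, with its barycentre at the origin. Let $G$ be a centred Gaussian vector with the same covariance as the uniform distribution on $K$. Then $\mathbb E\|G\|_K=O(\ln^2(m+1))$.*

We also use three standard facts.

**Proposition 6.**

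(a) (Lovász and Vempala [15]) *A log-concave real random variable with variance at most $\sigma^2$ differs from its mean by more than $u\sigma$ with probability at most $e^{1-u}$.*

(b) (Brascamp and Lieb [3]) *Under a density proportional to $e^{-|x-x_0|^2}$ on a convex subset of a Euclidean space, every linear functional of norm at most 1 has variance at most 1.*

(c) (Sudakov, see [13]) *If $m$ centred, jointly Gaussian variables are pairwise at least $\varepsilon$ apart in $L_2$, their maximum has expectation $\Omega(\varepsilon\sqrt{\ln m})$.*

## 3. A new lower bound

### 3.1. Statement and examples

The bound comes from a statement about polyhedra that remove a set of 0–1 points gradually. The polyhedra need not be nested, so a removed point may return. Throughout this section, $k$ and $W$ are positive integers and $n$ exceeds a suitable absolute constant.

**Theorem 1.** *Let $S\subseteq\{0,1\}^n$ be non-empty. Let $Q_0,\dots,Q_T$ be polyhedra, each defined by at most $k$ cuts of size at most $W$. Suppose that $S\subseteq Q_0$, that $S\cap Q_T=\emptyset$, and that*
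$$|(S\cap Q_t)\setminus Q_{t+1}|\le2^{-n/4}|S|\qquad(0\le t<T).$$
*Then*
$$k\log_2(2W)\ge \frac{n}{(\ln n)^{60}}.\tag{1}$$

We apply it to two polytopes in $[0,1]^n$. The first, a version of the cropped cube of [5], is defined by the clauses
$$\sum_{j:\,v_j=0}x_j+\sum_{j:\,v_j=1}(1-x_j)\ge1\qquad(v\in\{0,1\}^n).\tag{2}$$
The second, for $n=2h$, is a parity example in the style of Jeroslow [12]:
$$2\sum_{j=0}^{h-1}2^j(y_j+z_j)=2^{h+1}-1.\tag{3}$$

**Theorem 2.** *For sufficiently large $n$, inequality (1) holds for*

(a) *every $(k,W)$-refutation of (2) by cuts of order at most $2^{n/2}$;*

(b) *every $(k,W)$-refutation of (3) by cuts of order 1;*

(c) *every blackboard refutation of (2) that holds at most $k$ inequalities, each of size at most $W$, even if any inequality implied by the blackboard over $\{0,1\}^n$ may be added in one step.*

**Proof.** Let $Q_t$ be defined by the pool, or the blackboard, at time $t$. In (a) and (b), append the polyhedron defined by $0\le-1$. The points removed by this last step lie in one convex set disjoint from $P$.

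For (a) and (c), take $S=\{0,1\}^n$. The midpoint of two non-adjacent vertices of the cube satisfies (2). A convex set disjoint from $P$ therefore contains at most two vertices, and a cut of order $D$ removes at most $2D$ points. In (c), writing down a clause removes at most one point, and the other steps remove none. In both cases Theorem 1 applies.

For (b), put $w(y)=\sum_j2^jy_j$ and $S=\{(y,\mathbf 1-y):y\in\{0,1\}^h\}$. On $S$ we have $w(y)+w(z)=2^h-1$. Let $R$ be the set of 0–1 points removed in one step, and suppose that $R$ meets $S$. Since $\operatorname{conv}R$ misses $P$, we have $w(y)+w(z)\le 2^h-1$ on all of $R$.

Membership of a 0–1 point in $R$ depends only on the values of at most $k$ left-hand sides. Call $y$ and $y'$ equivalent if they contribute equally to each of these. If $(y,\mathbf 1-y)\in R$ and $y'$ is equivalent to $y$, then $(y',\mathbf 1-y)\in R$, so $w(y')\le w(y)$. Hence $y$ is the unique maximizer of $w$ in its class, and $|R\cap S|\le(2nW+1)^k$. If this number exceeds $2^{n/4}$, then (1) holds already. Otherwise Theorem 1 applies. □

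**Example 1.** If $W$ is polynomial in $n$, or even $2^{n^{o(1)}}$, then any refutation of (2) by strong CG cuts or split cuts must at some time store $n^{1-o(1)}$ cuts.

**Example 2.** If $k$ is fixed, some cut must have size at least $2^{n^{1-o(1)}}$. Thus coefficients of nearly linear bit length are necessary in the first part of Proposition 3.

The exponent 60 has not been optimized. Note also that (2) has exponentially many constraints and (3) has large coefficients. We do not prove (1) for a system with both few constraints and small data.

The rest of this section proves Theorem 1. We pass repeatedly, and at random, to a smaller set of points and a shorter period in which that set is removed. Each time the period is shortened, we obtain two sets that every pool in the new period must approximately separate. A linear function fixed in advance can contribute to few of these separations, because each contribution uses up some of its entropy. The cuts in the final pool are not fixed in advance. However, we show that each can be described, accurately enough, with $\log_2(2W)(\ln n)^{O(1)}$ bits. A union bound then finishes the proof.

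We may discard every cut that holds on the whole cube. Set
$$L=\ln n,\qquad \lambda=L^{-2},\qquad p=n^{-4},\qquad N=\lceil e^{L^{25}}\rceil,\qquad\delta=\frac p{4N}.$$

### 3.2. Weighted sets

We first reweight sets of points to make them well rounded. The idea is related to the transformation of Forster [9] and the outlier removal of Dunagan and Vempala [8].

A *weighted set* is a pair $(X,q)$, where $\emptyset\ne X\subseteq S$ and $q$ is a non-negative, strictly convex quadratic function on $\mathbb R^n$ with $q\le n^2$ on $X$. The quadratic part of $q$ is the square of a Euclidean norm $|\cdot|$. Lengths and orthogonality refer to this norm, in which $X$ has diameter at most $2n$. We use the following notation.

- $U_X$ is the linear space parallel to the affine hull of $X$, and $\|a\|=\max\{az:z\in U_X,\ |z|\le1\}$.
- $\Delta(X,q)$ is the covolume of the lattice $U_X\cap\mathbb Z^n$.
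- $I(X,q)$ is the integral of $e^{-q}$ over $\operatorname{conv}X$, for the measure on the affine hull that gives this lattice covolume 1.
- $\mu$ and $\gamma_X$ are the probability measures proportional to $e^{-q}$ on $X$ and on $\operatorname{conv}X$, respectively. For $Y\subseteq X$, $\mu_Y$ is $\mu$ conditioned on $Y$.

For a single point $x$ we take $\Delta=1$ and $I=e^{-q(x)}$. Define
$$Z=\frac1{|S|}\sum_{x\in X}e^{-q(x)},\qquad V=n^{8\dim X}\,\frac I\Delta,\qquad\Phi=\ln Z-\lambda\ln V.$$
We omit the argument $q$ when it is fixed.

**Lemma 1.** *Let $\emptyset\ne Y\subseteq X$ and $c=\dim X-\dim Y$. Let $Y^+$ be the set of points of $\operatorname{conv}X$ within distance $1/n$ of $\operatorname{conv}Y$. Then*
$$\frac{V(Y)}{V(X)}\le n^{-3c}\,\gamma_X(Y^+)\,\frac{\Delta(X)}{\Delta(Y)}\le n^{-c}\,\gamma_X(Y^+).\tag{4}$$

**Proof.** Start with $K=\operatorname{conv}Y$. If some $x\in X$ lies outside the affine hull of $K$, replace $K$ by the truncated cone
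$$\{(1-u)y+ux:\ y\in K,\ 0\le u\le n^{-4}\}.$$
The lattice distance of $x$ from the old affine hull is at least 1, and $q((1-u)y+ux)\le q(y)+n^{-2}$. Thus the new integral of $e^{-q}$ is at least $n^{-5}$ times the old one.

After $c$ such steps, $K$ has dimension $\dim X$ and lies within distance $2cn^{-3}\le1/n$ of $\operatorname{conv}Y$. Hence $I(Y)\le n^{5c}\gamma_X(Y^+)I(X)$, which is the first inequality. For the second, extend a basis of $U_Y\cap\mathbb Z^n$ by $c$ differences of points of $X$. This gives $\Delta(X)\le(2n)^c\Delta(Y)$. □

In particular $V(Y)\le V(X)$. Taking for $Y$ a point of $X$ that minimizes $q$ gives $V(X)\ge Z(X)$. Consequently
$$\Phi\le0,\qquad Z\ge e^{2\Phi},\qquad\Phi(Y,q)\ge\Phi(X,q)+\ln\mu(Y).\tag{5}$$

A weighted set $(X',q')$ *refines* $(X,q)$ if $X'\subseteq X$ and $q'-q$ is non-negative and convex. Refinement never increases $\|a\|$. We call $(X,q)$ *regular* if $q\le n^2/2$ on $X$ and no refinement increases $\Phi$ by more than 1.

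Every weighted set with $\Phi\ge-n$ has a regular refinement whose value of $\Phi$ is smaller by at most 1. Indeed, take a refinement within $\frac12$ of the supremum, and delete the points with $q>n^2/2$. They contribute at most $e^{-n^2/2}$ to $Z$, so by (5) their deletion costs less than $\frac12$.

Let $(X,q)$ be regular and $\emptyset\ne Y\subseteq X$. Let $g$ be a non-negative convex quadratic with $g\le n^2/2$ on $Y$. Comparing $(X,q)$ with $(Y,q+g)$ and using Jensen's inequality, we obtain
$$\lambda\ln\frac{V(X,q)}{V(Y,q)}+\lambda\ln\frac{\Delta(Y,q+g)}{\Delta(Y,q)}\le1+\ln\frac1{\mu(Y)}+\mathbb E_{\mu_Y}g.\tag{6}$$
Both terms on the left are non-negative.

**Lemma 2.** *Let $(X,q)$ be regular, let $\bar x$ be the mean of $\gamma_X$, and let $Y\subseteq X$ satisfy $\mu(Y)\ge n^{-5}$.*

(a) *For every $a$, $\ \mu\{x:|a(x-\bar x)|>10L^3\|a\|\}\le n^{-9}$.*

(b) *If $s>0$ and $|ax-\theta|\le s$ on $Y$, then the values of $ax$ on $X$ can be covered by $e^{22L^3}$ intervals of length $s$.*

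(c) *Suppose that $a_1,\dots,a_m$ satisfy $\|a_i\|\le1$ and $a_i(x-\bar x)\le L^5$ on $Y$, and that $\|a_i-a_j\|>\frac14$ for $i\ne j$. Then $m<N$.*

**Proof.** Let $y$ be the mean of $\gamma_Y$, and let $c=\dim X-\dim Y$. By (4), and (6) with $g=0$,
$$c\le6L^2,\qquad\Delta(X)/\Delta(Y)\ge e^{-6L^3}.\tag{7}$$

(a) Suppose that $\|a\|\le1$ and that $ax$ has variance at most $\sigma^2$ under $\gamma_Y$, where $\sigma\ge1/n$. Let $Y'=\{x\in Y:a(x-y)>10L^3\sigma\}$. If $Y'$ is non-empty, Lemma 1 and Proposition 6(a) give $V(Y')\le e^{2-10L^3}V(Y)$. Since $V(Y)\le V(X)$, inequality (6) gives $\mu(Y')\le e^2n^{-10}$. Treating $-a$ in the same way, we get
$$\mu\{x\in Y:|a(x-y)|>10L^3\sigma\}\le n^{-9}.\tag{8}$$
By Proposition 6(b), $\sigma=1$ is always allowed. The case $Y=X$ proves (a).

(b) Let $\|a\|_Y$ be the norm of $a$ on $U_Y$. The function $g=(ax-\theta)^2/s^2$ is at most 1 on $Y$, and adding it to $q$ multiplies $\Delta(Y)$ by $(1+\|a\|_Y^2/s^2)^{1/2}$. Thus (6) gives $\|a\|_Y\le se^{7L^3}$.

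Project $X$ orthogonally along $U_Y$. The image has dimension $c$ and diameter at most $2n$. It lies in a translate of a lattice of covolume $\Delta(X)/\Delta(Y)$. A triangulation using all its points shows that their number is at most
$$c+c!\,(2n)^c\Delta(Y)/\Delta(X)\le e^{14L^3},$$
by (7). On each fibre of the projection, $ax$ varies by at most $2n\|a\|_Y$. This proves (b).

(c) We first show that $\gamma_Y$ is thin in few directions. Let $\Pi$ be the orthogonal projection onto the span of those eigenvectors of its covariance in $U_Y$ whose eigenvalues are below $L^{-10}$. Let $r$ be the rank of $\Pi$.

The function $g=|\Pi(x-y)|^2/4$ is at most $n^2/2$ on $Y$, and adding it to $q$ multiplies $\Delta(Y)$ by $(5/4)^{r/2}$. Applying (8) with $\sigma=L^{-5}$ to each of the $r$ eigenvectors gives
$$\mathbb E_{\mu_Y}g\le\tfrac r4\,(100L^{-4}+2n^{-2}).$$
Hence (6) yields $r\le60L^3$. Together with (7), this gives a subspace $U_0\subseteq U_X$ of dimension at most $61L^3$, invariant under the covariance of $\gamma_Y$, such that all eigenvalues on its orthogonal complement are at least $L^{-10}$.

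Identify the functionals $a_i$ with vectors in $U_X$. Divide them into at most $e^{L^4}$ classes so that, within a class, the projections onto $U_0$ are at most $\frac18$ apart. For distinct $a_i,a_j$ in one class, $(a_i-a_j)x$ then has standard deviation at least $L^{-5}/8$ under $\gamma_Y$.

Now consider the convex body
$$K=\{(x,z)\in\operatorname{conv}Y\times\mathbb R^{n^4}:\ \|z\|_\infty\le1-q(x)/n^4\}.$$
The $x$-marginal of its uniform distribution is proportional to $(1-q/n^4)^{n^4}$. Its density is therefore within a factor 2 of that of $\gamma_Y$. So its variances are at least half those of $\gamma_Y$, and its mean $y'$ satisfies $|a_i(y'-y)|\le2$.

By (a) and (8), some $x\in Y$ has $a_ix$ within $10L^3$ of both $a_i\bar x$ and $a_iy$. Hence $|a_i(y-\bar x)|\le20L^3$, and $a_i(x-y')\le2L^5$ on $K$.

Let $G$ be the $x$-part of a centred Gaussian vector with the covariance of $K$. Proposition 5 gives $\mathbb E\max_ia_iG=O(L^7)$. Within one class, the variables $a_iG$ are at least $L^{-5}/12$ apart in $L_2$. By Proposition 6(c), each class has $e^{O(L^{24})}$ members. Thus $m<N$. □

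### 3.3. The cuts used during a short period

We say that $X$ is *removed during* $[\alpha,\beta]$ if $X\subseteq Q_\alpha$ and $X\cap Q_\beta=\emptyset$. Suppose that this holds and that $(X,q)$ is regular with $\Phi\ge-12n/L$. By (5), a single step removes $\mu$-measure at most $2^{-n/4}e^{24n/L}\le\delta$.

Let $u$ be the last time in $[\alpha,\beta]$ with $\mu(Q_u)\ge\frac12$. Let $v$ be the first later time with $\mu(Q_u\setminus Q_v)\ge\delta$. Define
$$A=X\setminus Q_u,\qquad B=X\cap Q_u,\qquad C=B\setminus Q_v.\tag{9}$$
Then $\frac12\le\mu(B)\le\frac12+\delta$ and $\mu(C)\ge\delta$, and $C$ is removed during $[u,v]$. For every $t\in[u,v]$,
$$\mu(B\setminus Q_t)\le2\delta,\qquad\mu_A(A\setminus Q_t)\ge\tfrac12.\tag{10}$$
The first inequality follows from the choice of $v$. The second follows from the first, since $\mu(Q_t)\le\frac12+\delta$.

Consider a cut $ax\le b$ of some $Q_t$ with $t\in[u,v]$, and put $\ell(x)=b+1-ax$. An integer point has $\ell\ge1$ if it satisfies the cut, and $\ell\le0$ otherwise. The *gap* of the cut is the least $s\in\{1,2,4,\dots\}$ such that
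$$\mu\{x\in B:\ell(x)\le s\}\ge p.$$
Some vertex of the cube violates the cut, so $s\le2nW$. Also
$$\mu\{x\in B:\ell(x)\le s/2\}<p,\tag{11}$$
by minimality if $s>1$, and by (10) if $s=1$. For $\rho>0$, let $F_\rho$ be the set of coefficient vectors of such cuts with gap at most $L^4\rho$.

**Lemma 3.**

(a) *Every subset of $F_\rho$ with $\|\cdot\|$-diameter at most $\rho$ can be partitioned into at most $N$ parts of diameter at most $\rho/2$.*

(b) *For $a\in F_\rho$, the function $\lfloor2ax/\rho\rfloor$ takes at most $e^{L^4}$ values on $X$.*

**Proof.** (a) It suffices to show that the subset does not contain $N$ vectors at pairwise distance greater than $\rho/4$. Suppose that $a_1,\dots,a_N$ are such vectors, with corresponding functions $\ell_1,\dots,\ell_N$. By (10), the set
$$Y=\{x\in B:\ \ell_1(x)\le L^4\rho,\ \ \ell_i(x)\ge1\text{ for all }i\}$$
has measure at least $p-2\delta N=p/2$. On $Y$ we have $\ell_1-\ell_i\le L^4\rho$.

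For each $i$, the points of $B$ with $\ell_i\le L^4\rho$ and $\ell_1\ge1$ also have measure at least $p/2$. By Lemma 2(a), one of them satisfies $|(a_i-a_1)(x-\bar x)|\le10L^3\rho$. Hence $(\ell_1-\ell_i)(\bar x)\ge-2L^4\rho$. It follows that $(a_i-a_1)(x-\bar x)\le3L^4\rho$ on $Y$. The vectors $(a_i-a_1)/\rho$ now contradict Lemma 2(c).

(b) Apply Lemma 2(b) to $\{x\in B:1\le\ell(x)\le L^4\rho\}$, with $s=L^4\rho$. Each covering interval accounts for at most $2L^4+2$ values. □

### 3.4. A random sequence of periods

A *state* consists of a weighted set $(X,q)$ and a period during which $X$ is removed. We start with $X=S$, $q(x)=\sum_jx_j^2/n$ and the period $[0,T]$.

Projection onto a suitable set of $\dim S$ coordinates shows that $I\le1$. Also $\Delta\ge n^{-n/2}$ and $Z\ge1/e$. Thus initially $\Phi\ge-1-9n/L$.

We perform $d=\lfloor n/L^{26}\rfloor$ *rounds*. In each round, we first decompose the measure $\mu$ of the current state. Start with the remainder $\nu=\mu$. While $\nu$ has total mass at least $n^{-2}$, do the following.

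1. Take a regular refinement $(X^*,q^*)$ of $(\operatorname{supp}\nu,q)$, as in Section 3.2. Let $\mu^*$ be its measure.
2. Form its sets $A,B,C$ and its times $u,v$ as in (9).
3. Subtract from $\nu$ the largest multiple of $(\mu^*_A+\mu^*_B+\mu^*_C)/3$ that leaves $\nu$ non-negative.

Each subtraction shrinks the support of $\nu$, so the decomposition is finite. Choose one of the triples $(A,B,C)$, with probability equal to the multiple subtracted. With the remaining probability, which is less than $n^{-2}$, the process *fails* and stops.

Next choose one of $A,B,C$ uniformly at random. This set, with the function $q^*$, is the new weighted set. If $C$ is chosen, the period becomes $[u,v]$ and we call the round *active*. Otherwise the period is unchanged.

By (5), a round decreases $\Phi$ by at most $2L+1+\ln(1/\delta)\le2L^{25}$. Every weighted set that occurs therefore has $\Phi\ge-12n/L$, as required in Section 3.3. The periods are nested, and each weighted set refines the earlier ones.

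For a function $\varphi$ on $S$, define its *score* in a round to be
$$\omega=\max_R\,\bigl(\mu^*_A(\varphi\in R)-2\mu^*_B(\varphi\in R)\bigr)\in[0,1],$$
where $R$ ranges over sets of values. Let $H$ and $H'$ be the entropies of $\varphi$, in natural units, under the measures of the states before and after the round. On failure, put $\omega=H'=0$.

**Lemma 4.** *Conditionally on the state before the round, $\mathbb E(H'+\omega/100)\le H$.*

**Proof.** Fix a triple. Let $\pi_A,\pi_B,\pi_C$ be the three distributions of $\varphi$, and let $\pi$ be their average. The entropy of $\pi$ exceeds the average of their entropies by the average of their relative entropies with respect to $\pi$.

The relative entropy of $\pi_A$ is at least $\|\sqrt{\pi_A}-\sqrt\pi\|_2^2$, and similarly for $\pi_B$. Hence the excess is at least
$$\tfrac16\|\sqrt{\pi_A}-\sqrt{\pi_B}\|_2^2\ge\tfrac16\bigl(\sqrt{\pi_A(R)}-\sqrt{\pi_B(R)}\bigr)^2$$
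for every $R$. A maximizing $R$ has $\pi_B(R)\le\pi_A(R)/2$ and $\pi_A(R)\ge\omega$, so the excess is at least $\omega/100$.

Finally, $\mu$ is the mixture of the averaged measures of the triples and the normalized remainder, with exactly the probabilities used in the round. The lemma follows from concavity of entropy. □

### 3.5. Proof of Theorem 1

Put $J=\lceil\log_2(4nWL^4)\rceil$, so that $J\le2L\log_2(2W)$. An *instruction* is a pair $(j,i)$ with $1\le j\le d$ and $1\le i\le N$. A *description* is a list of at most $J$ instructions, in non-decreasing order of $j$. There are at most $(dN+1)^J$ descriptions.

A description maintains a set $F$ of vectors, a bound $\rho$ on its diameter, and a function $\varphi$. Initially $F=\mathbb Z^n\cap[-W,W]^n$, $\rho=2nW$, and $\varphi$ is constant.

The instruction $(j,i)$ is executed at the end of round $j$, using the regular weighted set chosen in that round. Partition $F\cap F_\rho$ as in Lemma 3(a), and replace $F$ by the $i$th part. Then halve $\rho$, choose $c\in F$, and set $\varphi(x)=\lfloor cx/\rho\rfloor$. If there is no $i$th part, the instruction is ignored. All partitions and choices follow fixed rules that depend only on the past.

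Since refinement does not increase $\|\cdot\|$, the diameter of $F$ is always at most $\rho$. By Lemma 3(b), the entropy of $\varphi$ is always at most $L^4$. The *total score* $\Omega$ of the description is the sum, over all rounds, of the score of the function $\varphi$ in force at the start of the round.

*Every description has a small total score.* Fix a description. Since $H'\le L^4$ and $e^z\le1+2z$ on $[0,1]$, Lemma 4 gives
$$\mathbb E\Bigl[\Bigl(1+\frac{H'}{L^4}\Bigr)e^{\omega/(400L^4)}\Bigr]\le\mathbb E\Bigl[1+\frac{H'+\omega/100}{L^4}\Bigr]\le1+\frac H{L^4}.$$
Executing an instruction at most doubles $1+H/L^4$. Hence $\mathbb E\,e^{\Omega/(400L^4)}\le2^J$. By Markov's inequality and a union bound, with probability at least $9/10$ every description satisfies
$$\Omega\le400L^4\ln\bigl(10\cdot2^J(dN+1)^J\bigr)\le1200\,JL^{29}.\tag{12}$$

The probability of failure is at most $1/n$, and each completed round is active with probability $\frac13$, independently of the past. We can therefore fix an outcome in which there is no failure, at least $d/4$ rounds are active, and (12) holds for every description.

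Let $t$ be a time in the final period. It belongs to the period $[u,v]$ of every active round.

*Every cut of $Q_t$ has a description.* Fix a cut $ax\le b$ of $Q_t$, with its function $\ell$. For an active round $j$, let $s_j$ be the gap of the cut and let $\tau_j=\mu^*_A(\ell\le0)$.

We build a description that keeps $a$ in $F$. At the end of each active round $j$, as long as $s_j\le L^4\rho$, issue the instruction that selects the part containing $a$. Each instruction halves $\rho$, and $s_j\ge1$, so at most $J$ instructions are issued. At least one is issued in the first active round.

Consider an active round $j$ in which no instruction is issued. Then $s_j>L^4\rho$, and $\varphi=\lfloor cx/\rho\rfloor$ with $\|a-c\|\le\rho$. By Lemma 2(a), there is a constant $\theta$ such that
$$|\ell(x)-(\theta-\rho\varphi(x))|\le11L^3\rho$$
outside a set of $\mu^*$-measure at most $n^{-9}$.

Let $R=\{z:\theta-\rho z\le11L^3\rho\}$. Outside the exceptional set, $\ell\le0$ implies $\varphi\in R$, and $\varphi\in R$ implies $\ell\le22L^3\rho\le s_j/2$. Using (11), we obtain
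$$\mu^*_A(\varphi\in R)\ge\tau_j-p,\qquad\mu^*_B(\varphi\in R)\le3p.$$
The score in this round is thus at least $\tau_j-7p$. There are at most $J$ other active rounds, and in each of them $\tau_j\le1$. By (12),
$$\sum_{j\text{ active}}\tau_j\le J+1200\,JL^{29}+7pd\le JL^{30}.\tag{13}$$

*Conclusion.* By (10), in every active round the cuts of $Q_t$ together cut off at least half of $A$, measured by $\mu_A^*$. Summing (13) over these cuts gives
$$d/8\le kJL^{30}\le2kL^{31}\log_2(2W).$$
Since $d=\lfloor n/L^{26}\rfloor$, inequality (1) follows. □

## 4. A nearly optimal procedure

We now show that ordinary CG cuts nearly attain the bound. The procedure counts through the 0–1 points in binary, as in Galesi et al. [10], but spreads the counter over several cuts.

**Theorem 3.** *For $1\le k\le n$, every rational polytope $P\subseteq[0,1]^n$ without integer points has a $(k+3,\,20^{\lceil n/k\rceil})$-refutation by CG cuts.*

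**Proof.** Divide the variables into $k$ non-empty blocks, each of size at most $\lceil n/k\rceil$. Given a 0–1 assignment to the first $i$ blocks, let $g(x)$ be the $\ell_1$-distance from it on those blocks. On the cube, $g$ is an integral affine function. We derive $g\ge1$ by downward recursion on $i$. For $i=0$ this is the required contradiction. For $i=k$ it is a CG cut, since $g>0$ on $P$.

Let $i<k$, and call the variables of the next block $x_0,\dots,x_{h-1}$. For $m=0,\dots,2^h$ in turn, we derive
$$\sigma_m:=2^hg+\sum_{j<h}2^jx_j-m\ge0.$$
The case $m=0$ is trivial. The case $m=2^h$ forces $g>0$, so that $g\ge1$ is then a CG cut.

Suppose that $\sigma_m\ge0$ is in the pool, with $m<2^h$. Let $e_j(x)$ be the distance of $x_j$ from the $j$th binary digit of $m$. First derive $g+\sum_je_j\ge1$ by recursion. Put $D_h=g$ and $D_j=2D_{j+1}+e_j$. For $j=h,\dots,0$ we derive
$$D_j\le5^{h-j}\sigma_m,\tag{14}$$
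deleting each of these cuts once the next has been added.

For $j=h$, we have $2^hg\le\sigma_m+m$. Thus $g<\sigma_m+1$, and (14) is a CG cut. For $j<h$, write $\sigma_m=2^hg+\sum_l\pm2^le_l$. This gives
$$2^je_j\le\sigma_m+2^{j+1}D_{j+1}+2^j-1.$$
Hence $D_j<4D_{j+1}+\sigma_m+1\le5^{h-j}\sigma_m+1$, and (14) is again a CG cut.

Finally, $D_0\ge g+\sum_je_j\ge1$, so $\sigma_m>0$ and $\sigma_{m+1}\ge0$ is a CG cut. Add it, and delete $\sigma_m\ge0$ and the auxiliary cuts.

The pool holds one counter for each block and at most three further cuts. No coefficient exceeds $10^h+2^h\le20^h$ in absolute value. □

Let $W(n,k)$ be the least positive integer $W$ such that every rational polytope in $[0,1]^n$ without integer points has a $(k,W)$-refutation by CG cuts. Theorems 2 and 3 give the following.

**Corollary.** *For sufficiently large $n$ and $4\le k\le n$,*
$$\frac{n}{k(\ln n)^{60}}\le\log_2\bigl(2W(n,k)\bigr)\le\frac{23n}{k}.$$
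*The same bounds hold if all cuts of order at most $2^{n/2}$ are allowed.*

In particular, with cuts of size at most $n$, a pool of $O(n/\log n)$ cuts always suffices, and $n/(\log n)^{O(1)}$ cuts are sometimes necessary. Strengthening the cuts in any of the ways described in Section 2.1 can reduce this worst-case requirement by at most a polylogarithmic factor.

## References

[1] P. Bizeul, Optimal $MM^*$ bounds for convex bodies, arXiv:2607.29458, 2026.

[2] P. Bizeul, B. Klartag, Distances between non-symmetric convex bodies: optimal bounds up to polylog factors, preprint, 2025.

[3] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366–389.

[4] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, Discrete Math. 4 (1973) 305–337.

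[5] V. Chvátal, W. Cook, M. Hartmann, On cutting-plane proofs in combinatorial optimization, Linear Algebra Appl. 114/115 (1989) 455–499.

[6] W. Cook, Cutting-plane proofs in polynomial space, Math. Programming 47 (1990) 11–18.

[7] S.F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, M. Vinyals, Lifting with simple gadgets and applications to circuit and proof complexity, arXiv:2001.02144, 2020.

[8] J. Dunagan, S. Vempala, Optimal outlier removal in high-dimensional spaces, J. Comput. System Sci. 68 (2004) 335–373.

[9] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci. 65 (2002) 612–625.

[10] N. Galesi, P. Pudlák, N. Thapen, The space complexity of cutting planes refutations, in: Proc. 30th Conference on Computational Complexity, 2015, pp. 433–447.

[11] R.E. Gomory, Outline of an algorithm for integer solutions to linear programs, Bull. Amer. Math. Soc. 64 (1958) 275–278.

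[12] R.G. Jeroslow, Trivial integer programs unsolvable by branch-and-bound, Math. Programming 6 (1974) 105–109.

[13] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[14] A.N. Letchford, A. Lodi, Strengthening Chvátal–Gomory cuts and Gomory fractional cuts, Oper. Res. Lett. 30 (2002) 74–82.

[15] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307–358.
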